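# Failure of Information Transfer by Inductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huttegger and Skyrms proved that three fictitious players with unit prior weights almost surely form the efficient circle in the Bala–Goyal game if the cost $c$ of a visit lies in $(1/2,1)$. They conjectured convergence for any number of players. We disprove the conjecture for every $c\in(0,1)$. For all sufficiently large even $n$, with positive probability, $n$ players end up earning about half the efficient payoff. For three players we determine exactly the costs at which convergence is almost sure. Treating approximate ties as ties also fails, for all large $n$.

*Keywords:* Network formation, fictitious play, inductive logic, random graphs.

## 1. Introduction and background

Can agents who learn from experience organize an efficient exchange of information? In the game of Bala and Goyal [1], agents pay to visit one another and obtain the information of everyone they reach, directly or indirectly. The strict Nash equilibria are the circles. Bala and Goyal showed that myopic best response with inertia finds a circle.

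Huttegger and Skyrms [6] asked the same question for fictitious play, which combines Carnapian induction with expected utility maximization. Their Theorem 5.7 says that three players with unit prior weights converge to a circle with probability one if $1/2<c<1$. They report simulations suggesting convergence for all $c\in(0,1)$, and they conjecture it for any number of players. They also propose a variant with approximate best responses, which reached the circle in all their simulations. Later work on learning such networks has studied other rules, notably probe and adjust [7, 8]. We know of no later theorem on fictitious play in this game.

After describing the model (Section 2), we extend their theorem to all costs. With uniform tie-breaking, three players converge almost surely if and only if $c\notin[2/5,1/2]\cup\{2/k:k=6,7,\dots\}$ (Section 3). Our main result is that the conjecture fails at every cost and for all large even $n$, under any tie-breaking rule of full support (Section 4). The variant with approximate best responses fails for all large $n$, even or odd (Section 5). Section 6 says what remains open.

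It is known that fictitious players can miscoordinate forever. The idea of sustaining miscoordination by symmetry, with an irrational number ruling out ties, goes back to Fudenberg and Kreps [3]. See also Foster and Young [2] on nonconvergence in coordination games. Here the priors are prescribed and $c$ may be rational. We therefore have to follow the process from its first round, and we exclude late ties by Siegel's theorem on integral points [9].

## 2. A model of learning and information transfer

### The game

Each of $n$ players chooses a nonempty set $S$ of other players to visit. Her payoff is the number of other players she reaches along directed paths of visits, minus $c|S|$, where $0<c<1$. A *circle* is a directed cycle through all the players. As in [6], we omit the strictly dominated strategy of visiting nobody. Each player then has $M=2^{n-1}-1$ strategies. (Sections 4 and 5 also hold, with $M=2^{n-1}$, if that strategy is kept.)

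### Fictitious play

After $t$ rounds put $T=M+t$. A strategy that a player has used $k$ times is assigned probability $(k+1)/T$. As in [6], beliefs about different players are independent. Each player chooses a best response. Ties are broken independently, and every best response has positive probability.

Fix a player, let $V$ be the set of the others, and delete all visits to her. In the random network given by her beliefs, let $R_S\supseteq S$ be the set reached from $S\subseteq V$. Put
$$X_S=|V\setminus R_S|,\qquad L(S)=\mathbb E X_S .$$
A best response minimizes $L(S)+c|S|$. For singletons we write $R_j$, $X_j$ and $L(j)$.

### Beliefs as random networks

Put
$$\eta=M/T,\qquad \rho=1-\eta,\qquad \kappa=(1-\eta/2)^n .$$
Beliefs can be sampled as follows. Each player in $V$ is *wild* with probability $\eta$, and then uses a uniformly random strategy. Otherwise she repeats a uniformly chosen past action.

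The *skeleton* consists of the set of wild players and the visits of the non-wild players. Let $K$ be the number of wild players. Let $a(v)$ be the number of players, including $v$, from whom $v$ is reached in the skeleton. Call $S$ *free* if it contains a wild player or reaches one in the skeleton, and *trapped* otherwise. These events are denoted by $F_S$ and $\bar F_S$.

Throughout, $C$ and $c_1$ denote positive constants that depend at most on $c$ and may change from line to line.

**Lemma 2.1.** *Given a skeleton in which $S$ is free, $\mathbb P(v\notin R_S)\le C2^{-K-a(v)}$. If $k$ paths of the skeleton cover $V$, the conditional expectation of $X_S$ is at most $Ck2^{-K}$. The same holds if no player is deleted.*

*Proof.* Allowing the empty strategy can only reduce $R_S$ stochastically. So we may assume that wild players make each visit independently with probability $1/2$.

Let $w$ be a wild player reached in the skeleton. Let $W$ be the set of wild players other than $v$ and $w$, and put $l=|W|\ge K-2$. If $v$ is missed, so are its $a=a(v)$ skeleton ancestors, none of whom is in $W$. If exactly $r$ members of $W$ are missed, then $l-r+1$ reached wild players all avoid $a+r$ missed players. Since $(l-r+1)(a+r)\ge a+l+r(l-r)$,
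$$\mathbb P(v\notin R_S)\le 2^{-a-l}\sum_{r=0}^l\binom lr2^{-r(l-r)}\le 2^{1-a-l}\exp(l2^{-l/2}).$$
This is the first claim. The second follows because the $r$th player on a path has $a(v)\ge r$. The deletion of a player was not used. ∎

## 3. Information transfer among three players

Call the players $0,1,2$. Let $w_{ij}$ be one plus the number of rounds in which $i$ has visited $j$ alone, an action we write as $i\to j$. Player $i$ chooses $i\to j$, $i\to k$ or both visits according to which of $w_{ji}$, $w_{ki}$ and $cT$ is smallest. We record the state as
$$(w_{10},w_{20}\mid w_{01},w_{21}\mid w_{02},w_{12}).$$

Suppose that
$$w_{20}<w_{10},\qquad w_{01}<w_{21},\qquad w_{12}<w_{02}.\tag{1}$$
Then the only single visits chosen are $0\to2$, $1\to0$ and $2\to1$. These preserve (1) and leave the three smaller weights fixed. Once $cT$ exceeds those weights, a circle is played forever.

**Theorem 3.1.** *Three players who break ties uniformly converge to a circle with probability one if and only if*
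$$c\notin[2/5,1/2]\cup\{2/k:k=6,7,\dots\}.$$
*For $c\in[2/5,1/2]$ they converge to an inefficient star with positive probability.*

*Proof.* The case $c>1/2$ is Theorem 5.7 of [6]. Let $c\le1/2$, and let $T_0$ be the least integer $T\ge3$ with $cT\ge1$. Before $T_0$ everyone makes both visits.

If $cT_0>1$, the profile at $T_0$ is either a circle, which gives (1) after relabeling, or a relabeling of $1\to0$, $2\to0$, $0\to2$. The latter profile also has positive probability if $cT_0=1$. It leads to $(2,2\mid1,1\mid2,1)$.

In the next round player 0 may make both visits, and must do so if $c<1/2$. Player 2 visits 1, and player 1 is indifferent between her two single visits. The choice $1\to0$ gives (1). The choice $1\to2$ gives the state $(2,2\mid1,2\mid2,2)$ at $T=T_0+2$. We continue from this state.

Suppose $2/5\le c\le1/2$, so that $T=5$. The following profiles consist of best responses.

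| $T$ | Player 0 | Player 1 | Player 2 | New state |
|---|---|---|---|---|
| 5 | $0\to1$ | $1\to0$ | $2\to0$ | $(3,3\mid2,2\mid2,2)$ |
| 6 | both | $1\to0$ | $2\to0$ | $(4,4\mid2,2\mid2,2)$ |
| 7 | both | $1\to2$ | $2\to1$ | $(4,4\mid2,3\mid2,3)$ |
| 8 | both | $1\to0$ | $2\to0$ | $(5,5\mid2,3\mid2,3)$ |

From then on the star in the last row is the only profile of best responses.

Suppose $c<2/5$. Then $c(T_0+2)<2$. While $cT<2$, players 0 and 2 make both visits and player 1 visits 0. In all later rounds player 1 still visits 0, and $w_{10}>w_{20}$, $w_{01}=1$ and $w_{12}=2$. Hence (1) holds as soon as player 0 visits 2 alone. If $2/c$ is not an integer, this is forced in the first round with $cT>2$. In that case also $cT_0>1$, so we have covered every history.

If $2/c$ is an integer, then at $cT=2$ player 0 may make both visits while player 2 visits 0. Afterwards, as long as player 0 makes both visits, player 2 is indifferent between her two single visits. So $w_{20}-cT$ is a random walk that starts at $1-c$ and has drift $1/2-c>0$. With positive probability it stays positive, and player 0 makes both visits forever. ∎

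## 4. Information transfer among many players

Fix $c$, and let $n=2m$ be large. We construct a history in which all players act alike, and then show that it contains only finitely many ties. Until the last subsection, asymptotic notation refers to $m\to\infty$ and is uniform over the histories considered.

### Symmetric histories

Identify the players with $\mathbb Z_n$. We say that $S$ is *played* if each player $v$ visits $v+S$. We use only the sets $\{2\}$, $\{1\}$ and the *pairs* $\{2,b\}$ with $b$ odd. Playing $\{2\}$ produces two disjoint cycles, the even one and the odd one. By symmetry it suffices to consider player 0, so $V=\{1,\dots,n-1\}$.

Let $\alpha T$, $\beta T$ and $\gamma_bT$ be the numbers of rounds in which $\{2\}$, $\{1\}$ and $\{2,b\}$ have been played. Put
$$\gamma=\sum_b\gamma_b,\qquad p=1-\alpha=\eta+\beta+\gamma,\qquad h=m\eta,\qquad g=m\gamma .$$
Call the state *admissible* if:

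- (A1) $\beta=\gamma=0$ whenever $\eta>m^{-2/5}$;
- (A2) $m^2\beta\le3h$;
- (A3) $m^2\beta\ge h/2$ whenever $\eta<m^{-1/2}/2$;
- (A4) $m\alpha^m\le1$;
- (A5) $m(\alpha+\beta)^m\ge c/3$ whenever $\gamma>0$.

Lemmas 4.1–4.7 concern admissible states. In such states
$$m\beta\le3\eta,\qquad g+h\ge\log m-C,\qquad \rho^m\le\kappa\le e^{-h},\tag{2}$$
and
$$\gamma>0\quad\Longrightarrow\quad g+h\le\log m+C\ \text{ and }\ m\alpha^m\ge c/4.\tag{3}$$

For $\rho>0$, give each player a *type* $\{2\}$, $\{1\}$ or $\{2,b\}$ with probability $\alpha/\rho$, $\beta/\rho$ or $\gamma_b/\rho$. Types are independent of wildness, and non-wild players follow their types. A player is *plain* if she is non-wild and of type $\{2\}$, which has probability $\alpha$. Players of type $\{1\}$ are *switchers*. Their number $s$ satisfies $\mathbb Es=O(\eta)$.

Let $H_S$ be the set reached from $S$ when everyone follows her type. Then $S$ is trapped exactly when $H_S$ contains no wild player. Thus
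$$\tau(S):=\mathbb E[X_S;\bar F_S]=\mathbb E\,\varphi(|H_S|),\qquad \varphi(l)=(n-1-l)\rho^l .$$
The function $\varphi$ is decreasing. Every type contains a step of size 1 or 2, so $|H_1|\ge m$ and $|H_2|\ge m-1$.

The skeleton is covered by at most $K+s+2$ paths. On $F_S$, Lemma 2.1 therefore gives
$$\mathbb E[X_S\mid\text{types, skeleton}]\le C(K+s+1)2^{-K}\le C(s+1).\tag{4}$$
Weighting by $2^{-K}$ gives a measure of total mass at most $2\kappa$. After normalization, the players are still independent, their types have the same law, and each is wild with probability at most $\eta$. Hence
$$\mathbb E[X_S;F_S]\le C(1+h)\kappa.\tag{5}$$

Let $U$ be the event that nobody in $V$ visits 2. A wild player visits 2 with probability $1/2+O(2^{-n})$. The probabilities of non-wild visits to 2 sum to $\beta+\gamma=o(1)$. Therefore
$$\mathbb P(U)\ge(1-o(1))\kappa.\tag{6}$$

### Best responses

**Lemma 4.1.** *If $\eta>m^{-2/5}$, then $\{2\}$ is a best response.*

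*Proof.* By (5), $L(2)\le m\rho^{m-1}+C(1+h)\kappa<c$. So only singletons compete. They are all tied if $\rho=0$, so assume $\rho>0$.

A visit to the starting player is useless, and the behavior of wild players is invariant under relabeling. For an even start $j>2$, delete the type edge $j-2\to j$ and add the type edge $n-2\to2$. This cannot increase the loss, and it gives a relabeling of the situation with start 2. Thus $L(2)\le L(j)$.

Let $\ell(a,b)$ be the loss when the types form two disjoint paths of $a$ and $b$ players, and we start at the head of the first. Every odd start has loss $\ell(m,m-1)$.

Suppose that for some $k\le m-1$ the $k$th players of both paths are wild. Exchange the tails after the first such $k$. This preserves probability and the isomorphism type of the skeleton with its start, and it exchanges the path lengths. On the event that no such $k$ exists, $2^{-K}$ has integral at most $(\rho^2+\rho\eta)^{m-1}=\rho^{m-1}$. Trapping also has probability at most $\rho^{m-1}$. By Lemma 2.1,
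$$\ell(m,m-1)\ge\ell(m-1,m)-Cn\rho^{m-1}.$$

The situation with start 2 arises from that of $\ell(m-1,m)$ by adding the type edge $n-1\to1$. This edge gains a player if 2 is wild and visits $n-1$ but not 1, player $n-1$ is not wild, and nobody else visits 1. Hence
$$L(2)\le\ell(m-1,m)-\eta\rho\kappa/8 .$$
Finally,
$$\kappa=(\rho+\eta^2/4)^m\ge\rho^{m-2}(1+\eta^2/4)^{m-2}/16 .$$
Since $m\eta^2>m^{1/5}$, we get $\eta\rho\kappa/8>Cn\rho^{m-1}$. ∎

In Lemmas 4.2–4.7 we assume $\eta\le m^{-2/5}$, so that $p\le2m^{-2/5}$. Put $D=\lceil3\log_2n\rceil$. Let $Y$ be the event that some player has a type other than $\{2\}$.

**Lemma 4.2.** *If $2\in S$ or $j$ is odd, then*
$$\mathbb E[|R_j\setminus R_S|;F_S]\le C\kappa m^{-1/6},\qquad \mathbb E[|R_j\setminus R_S|;F_S\cap Y]\le Cm(\beta+\gamma)\kappa m^{-1/6}.$$
*For arbitrary $S$ and $j$, the first expectation is at most $C\kappa D(1+(1+h)p)$.*

*Proof.* Let $A$ be the event that some member of $V$ among $j,j+2,\dots,j+2D$ is not plain. Define $B$ likewise for $j-2,\dots,j-2D$.

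If $B$ fails, then either $j$ is reached from $2\in S$, or $a(j)>D$. If $A$ fails, then all but $D+1$ members of $R_j$ are reached through $j+2D$, who has more than $D$ ancestors. So on $F_S$, Lemma 2.1 and (4) bound the conditional expectation of $|R_j\setminus R_S|$ by
$$C2^{-K}\bigl(n^{-2}+D\,1_B+(K+s+1)1_{A\cap B}\bigr).$$
Averaging as for (5) gives
$$C\kappa\bigl(n^{-2}+D^2p+(1+h)D^2p^2\bigr)\le C\kappa m^{-1/6}.$$
For arbitrary $S$ and $j$, replace $B$ by the sure event.

For the second bound, sum over $u\in V$ the contribution of the event that $u$ has a type other than $\{2\}$. This event has probability $(\beta+\gamma)/\rho$. Conditional on it, the first bound still holds unless $u$ is one of the $2D+1$ players above. For these we use the bound $C(1+h)\kappa$. Since $D(1+h)=o(m^{5/6})$, the claim follows. ∎

**Lemma 4.3.** *The quantity $Z=\mathbb E[\varphi(|H_2|);s\ge1]$ satisfies $Z\le Ch\rho^m$ and $Z=o(1)$. Moreover,*
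$$L(2)\le m\alpha^{m-1}+C(1+h)\kappa.\tag{7}$$

*Proof.* The first bound follows from $\mathbb P(s\ge1)=O(\eta)$ and $|H_2|\ge m-1$. In the same way, the event $s\ge2$ contributes $O(\eta he^{-h})=o(1)$.

Suppose $k$ is the only switcher. Then $H_2$ contains all players of the other parity, and its complement is a run $k+2,k+4,\dots$. The probabilities that the types of the players of the other parity enter a given run of length $r$ sum to at least $(r-1)\gamma$. So the run is missed with probability at most $e^{-(r-1)\gamma}$, and the expected number of players missed is at most $Cm/(1+g)$. The event $s=1$ thus contributes $O(he^{-h}/(1+g))$. This is $o(1)$ because $g+h\to\infty$.

If $s=0$, then $H_2=V$ unless all even players have type $\{2\}$. Hence $\tau(2)\le m\alpha^{m-1}+Z$, and (5) gives (7). ∎

If some best response has two or more elements, then $L(2)\ge c$. By (7), this forces
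$$h\le\log m+C.\tag{8}$$

**Lemma 4.4.** *A best response that contains an even player contains 2.*

*Proof.* Let $j=2+2d$, with $d\ge1$, be the least even element of a best response $S$.

First suppose that all elements of $S$ are even. Obtain $S'$ by replacing $j$ with 2. If $S'$ is trapped, it misses $j$ only if one of $2,\dots,j-2$ is a switcher. By Lemma 4.2,
$$\mathbb E|R_S\setminus R_{S'}|\le o(\kappa)+Cd\eta\rho^m.\tag{9}$$

We give two lower bounds on the gain $\mathbb E|R_{S'}\setminus R_S|$. By (6), it is at least $\kappa/2$. For the second bound, consider the event that $j,j+2,\dots,n-2$ are plain but some earlier even player is not. Then $R_S$ contains no odd player, whereas $S'$ reaches a wild player or an odd player. With probability $1-o(1)$ no odd player is a switcher. In that case $S'$ reaches all odd players or a wild player. A wild player visits at least half of the other odd players on average. So the gain is at least
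$$\tfrac m3\alpha^{m-1-d}(1-\alpha^d)\ge\tfrac13m\alpha^{m-1}dp .$$
The ratio of this bound to $d\eta\rho^m$ tends to infinity. For $\gamma=0$, use $\alpha^m\sim\rho^m$. For $\gamma>0$, use (2), (3) and $\eta\rho^m\le1/m$. The average of the two lower bounds therefore exceeds (9), a contradiction.

Now suppose that $S$ also has an odd element. By (3) and (8), $p(1+h)=o(1)$. Let $S'=S-(j-2)$, which is a strategy containing 2 and an odd player. If $s=0$, then $H_{S'}=V$. Thus $L(S')\le C(1+h)\kappa$ by (5) and Lemma 4.3.

Restore player 0 to the network, with the same random behavior as the others. Let $R^*$ be the set reached from $S$, and let $R^v$ be the set reached when $v$ is deleted. By rotation symmetry,
$$L(S)-L(S')=\mathbb E|R^{j-2}|-\mathbb E|R^0|.$$
If $j-2$ is plain, she visits only $j\in S$, so deleting her loses nobody else. Hence
$$\mathbb E(|R^*|-|R^{j-2}|)\le1+pL(S')=1+o(\kappa).$$
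If 0 is reached and plain and $U$ occurs, deleting 0 also loses 2. Hence
$$\mathbb E(|R^*|-|R^0|)\ge1+\alpha\,\mathbb P(U)-2\,\mathbb P(0\notin R^*).$$

By Lemma 2.1, the probability that $S$ is free in the full network and misses 0 is at most $C\kappa(2^{-D}+Dp)=o(\kappa)$. If $S$ is trapped and misses 0, there is a switcher. The types lead from $j$ to at least $m$ players of the full network, so this has probability $O(\eta\rho^m)=o(\kappa)$. By (6), $L(S)>L(S')$, again a contradiction. ∎

**Lemma 4.5.** *A best response containing 2 is $\{2\}$ or a pair. If a pair is a best response, then $m\alpha^m\ge c-o(1)$. If $\{2\}$ is a best response, then $m\alpha^m\le c+o(1)$.*

*Proof.* Let $S$ be a best response containing 2 and some $j\ne2$. Put $S'=S\setminus\{j\}$. Then $\mathbb E|R_j\setminus R_{S'}|\ge c$. By Lemmas 4.2 and 4.3, the events $F_{S'}$ and $\bar F_{S'}\cap\{s\ge1\}$ contribute $o(1)$ to this expectation.

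If $s=0$, then $j\in H_{S'}$ unless $j$ is the only odd element of $S$ and all even players have type $\{2\}$. In that case the contribution is at most $m\alpha^{m-1}$. This proves the first two claims.

Given that all even players are plain, (4) shows that player 1 reaches $(1-o(1))m$ odd players on average. So $L(2)-L(\{1,2\})\ge(1-o(1))m\alpha^{m-1}$, which proves the third. ∎

Put $g_0=(\log m)^3/m$.

**Lemma 4.6.** *If a best response $S$ contains only odd players, then $g<g_0$ and $|S|=1$.*

*Proof.* The event that all odd players are plain contributes $(m-1)\alpha^m$ to $L(S)$. By (7),
$$L(2)-(m-1)\alpha^m\le\alpha^{m-1}(1+mp)+C(1+h)e^{-h}.\tag{10}$$
If $g<g_0$, the right side is $o(1)$ by (2). Then $L(S)\ge L(2)-o(1)$, so $|S|=1$.

Suppose $g_0\le g\le\frac23\log m$. By (2), (3) and (A4), the right side of (10) is at most $Ce^g(\log m)/m$. For $m/2<r<m$, consider the following event. Exactly one odd player is not plain, she follows a pair type that visits $2r$, and $2r,\dots,n-2$ are plain. This event has probability $\gamma\alpha^{2m-1-r}$, and on it $r-1$ players are missed. These disjoint events add at least
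$$c_1\gamma m\alpha^m/p\ge c_1g/\log m$$
to $L(S)$. Throughout the range, $ge^{-g}\ge g_0/2$. Hence $L(S)>L(2)$, which is impossible.

Suppose $g>\frac23\log m$. Then $h\le\frac13\log m+C$. With probability at least $c_1m^{-2/3}$ there are no wild players and no switchers. Given this, with probability at least $1/2$ no odd player visits any of the first $\lfloor1/(4\gamma)\rfloor$ even players. Thus $L(S)\ge c_1m^{1/3}/\log m$, whereas $L(2)=O(1)$ by (7). ∎

**Lemma 4.7.** *Suppose $g<g_0$.*

*(a) If $L(1)\le L(2)$, then $m^2\beta\le2h$.*

*(b) If $m^{-1/2}/2\le\eta\le m^{-1/2}$ and $m^2\beta<h/2$, then $L(1)<L(2)$.*

*(c) If $j$ is odd and $L(j)\le L(2)$, then $L(1)\le L(j)$.*

*Proof.* Here $h\to\infty$, $p\sim\eta$, $m(\beta+\gamma)=o(1)$ and $\alpha^m\sim\rho^m$. Let $\{i,i'\}=\{1,2\}$. By (4), $\mathbb E[X_{i'};F_{i'}\cap\bar F_i]=O(\rho^m)$. Splitting according to which starts are free gives
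$$L(i)-L(i')\ge\tau(i)-\tau(i')-O(\rho^m)+\mathbb E[|R_{i'}\setminus R_i|;F_1\cap F_2]-\mathbb E[|R_i\setminus R_{i'}|;F_{i'}].\tag{11}$$

(a) A walk from 1 through plain players and at most one non-wild switcher reaches exactly $m$ players. Hence
$$\tau(1)\ge(m-1)(\alpha^m+m\beta\alpha^{m-1}).$$

Three cases contribute to $\tau(2)$.

- All even players have type $\{2\}$. This contributes $m\alpha^{m-1}$.
- The only player of a type other than $\{2\}$ is a switcher $2k$. Then $|H_2|=m+k$, and the contribution is at most $\sum_{k\ge1}\beta m\rho^{m+k-1}=O(\rho^m)$.
- There is a switcher and a second player of a type other than $\{2\}$. This contributes $O(m\beta\cdot m(\beta+\gamma)\cdot m\rho^m)=o(h\rho^m)$.

Consequently $\tau(1)-\tau(2)\ge\rho^m(m^2\beta-h-o(h))$. Apply (11) with $i=1$, using (6) and Lemma 4.2 for its last two terms. We obtain
$$L(1)-L(2)\ge\kappa/2+\rho^m\bigl(m^2\beta-h-o(h)\bigr),\tag{12}$$
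which implies (a).

(b) Now $\gamma=0$ by (3), and $\kappa=O(\rho^m)$. We have $\tau(2)\ge m(\rho-\beta)^{m-1}$ and $\tau(1)\le(m-1)\rho^m$. Apply (11) with $i=2$. By Lemma 4.2 its last term is $O(\kappa\log m)=o(h\rho^m)$. Hence
$$L(2)-L(1)\ge\rho^m\bigl(h-m^2\beta-o(h)\bigr)>0 .$$

(c) Let $j=1+2d$ with $1\le d<m$. Conditional on the complement of $Y$, all odd starts have the same loss, as we see by rotating the odd cycle. A trapped start 1 misses $j$ only if one of $1,3,\dots,j-2$ is a switcher. So Lemma 4.2 gives
$$\mathbb E[|R_j\setminus R_1|;Y]\le d\beta m\rho^{m-1}+Cm(\beta+\gamma)\kappa m^{-1/6}.\tag{13}$$
If $\gamma>0$, then (3) and (A3) give $\gamma\le C\beta\log^2m$. The last term of (13) is therefore $o(1)\,m\beta\kappa$.

With probability $(m-d)\beta\alpha^{m-d-1}$, the walk from $j$ meets one non-wild switcher among $j,j+2,\dots,n-1$ and otherwise only plain players. It then reaches $m-d$ players. Independently, with probability $(1-\alpha^d)\eta/p$, there is a non-plain player among $1,3,\dots,j-2$ and the first of them is wild. On the intersection of these events, (4) shows that start 1 misses $O(1)$ players on average. Hence
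$$\mathbb E[|R_1\setminus R_j|;Y]\ge(1-o(1))\,\beta\rho^m(m-d)(m+d)(\alpha^{-d}-1).\tag{14}$$

For $d\le m/2$, the right side is at least $(3/4-o(1))\beta\rho^m mdh$. For $d>m/2$, log-concavity in $d$ and (A4) give
$$(m-d)\alpha^{-d}\ge\min\{\tfrac m2\alpha^{-m/2},\ \alpha^{1-m}\}\ge(1-o(1))m .$$
As $\alpha^{-d}\ge\sqrt m$, the right side of (14) is then at least $(3/2-o(1))\beta\rho^mm^2$. In both cases, subtracting (13) yields
$$L(j)-L(1)\ge m\beta\bigl(h\rho^m/2-o(\kappa)\bigr).$$

If $\kappa\le4h\rho^m$, this is nonnegative. Otherwise (12) gives $L(1)-L(2)\ge\kappa/5$. Then $L(j)>L(2)$, contrary to the hypothesis. ∎

We can now define the *reference history*. While $\eta>m^{-2/5}$, play $\{2\}$. Afterwards, play a pair that is a best response if there is one. If there is none, play $\{2\}$ if it is a best response, and play $\{1\}$ otherwise.

**Lemma 4.8.** *Every state of the reference history is admissible, and every set played is a best response.*

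*Proof.* The initial state is admissible. Suppose the current state is. If $\{1\}$ is prescribed, Lemmas 4.4–4.6 show that $g<g_0$ and that all best responses are odd singletons. By Lemma 4.7(c), $\{1\}$ is one of them. Together with Lemma 4.1, this shows that the prescribed set is a best response.

We check the next state. Condition (A1) is clear. If $\{1\}$ has been played $J$ times, then $m^2\beta/h=mJ/M$. By Lemma 4.7(a) this ratio increases only when it is at most 2, which gives (A2).

The period with $m^{-1/2}/2\le\eta\le m^{-1/2}$ lasts more than $M$ rounds. By (3), (8) and Lemma 4.7(b), $\{1\}$ is played in it as long as $mJ/M<1/2$. This gives (A3).

The frequency $\alpha$ increases only when $\{2\}$ is played, and $\alpha+\beta$ decreases only when a pair is played. Each changes by at most $1/M$. So (A4) and (A5) follow from Lemma 4.5, together with $m\alpha^m=o(1)$ in the early rounds. ∎

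### Ties

We now fix a large $m$ and let $T\to\infty$ along the reference history. Then $h\to0$, so eventually $g\ge g_0$ by (2). From then on every best response is $\{2\}$ or a pair, and $J$ is constant. Put
$$f(\gamma)=m(1-\gamma)^{m-1},\qquad q=1-(c/m)^{1/(m-1)} .$$
Thus $f(q)=c$, and $q$ is of order $(\log m)/m$.

**Lemma 4.9.** *We have $\gamma\to q$. There is an odd $j$ such that, in every sufficiently late round in which a pair is played, $\{2,j\}$ is the unique best pair.*

*Proof.* Each loss is a polynomial in the $\gamma_b$ and $1/T$. At $1/T=0$, the loss of $\{2\}$ is $f(\gamma)$ and the loss of every pair is zero. A pair is played exactly when
$$E:=L(2)-\min_bL(\{2,b\})-c\ge0 .$$
We have $TE=T(f(\gamma)-f(q))+\theta$, where $\theta$ is a Lipschitz function of the $\gamma_b$ and $1/T$.

Let $N=\gamma T$. A pair is played when $qT-N$ is large and positive, and $\{2\}$ is played when it is large and negative. So $qT-N$ is bounded, and $\gamma\to q$.

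It follows that $y=TE/|f'(q)|$ changes in each round by $q-1_{\{y\ge0\}}$, up to an error tending to zero. Hence $0\le y\le2q$ in all late pair rounds. The gap $k$ between consecutive late pair rounds therefore satisfies
$$|kq-1|\le3q.\tag{15}$$

Next we expand the loss of a pair $\{2,j\}$ to first order in $1/T$. Only configurations with exactly one wild player or switcher contribute. If she is even, all odd players are reached, and the contribution does not depend on $j$.

Suppose she is an odd player $v$. Then all even players are reached. For $1\le r<m$, player $v+2r$ is missed exactly when the arc $I=\{v+2,\dots,v+2r\}$ avoids $j$ and is visited neither by $v$ nor by an even player. Write
$$\gamma(I)=\sum_{b\in I}\gamma_b,\qquad W_r=\prod_{|I|=r}(1-\gamma(I)),$$
where $I$ ranges over the arcs of the odd cycle. To leading order, no even member of $V$ visits $I$ with probability $W_r/(1-\gamma(I))$. Let $w_r>0$ be $J$ plus the number of strategies of $v$ that avoid $I$. Then for odd $j'\ne j$,
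$$T^2\bigl(L(\{2,j'\})-L(\{2,j\})\bigr)=\sum_{r=1}^{m-1}w_rW_r\Delta_r+\zeta,\tag{16}$$
where $\zeta$ is a polynomial in the $\gamma_b$ and $1/T$, and
$$\Delta_r=\sum_{|I|=r}(1_{j\in I}-1_{j'\in I})\frac{T\gamma(I)}{1-\gamma(I)} .$$
Here we used $\sum_{|I|=r}(1_{j\in I}-1_{j'\in I})=0$.

Suppose $\{2,j\}$ is played in a late round, and consider the change of (16) up to the next pair round. In this paragraph the implied constants are absolute. Each $\gamma(I)$ changes by $(1_{j\in I}-k\gamma(I))/(T+k)$. Over the arcs of length $r$, these changes have absolute sum $O(r/T)$. By (15), their signed sum is $O(rq/T)$. So $W_r$ changes by a factor $1+O(rq/T)$. Let $n_r\ge1$ be the number of arcs of length $r$ that contain $j$ but not $j'$. Then $\Delta_r=O(n_rqT)$, and $\Delta_r$ increases by $n_r(1+O(q))$. Consequently $W_r\Delta_r$ increases by
$$W_rn_r\bigl(1+O(q)+O(mq^2)\bigr)\ge\tfrac12(1-2q)^m .$$

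The change of $\zeta$ tends to zero. So (16), which was nonnegative, is strictly positive at the next pair round, for every $j'\ne j$. Induction completes the proof. ∎

We use Siegel's theorem in the following form [9; 5, Part D]. *An absolutely irreducible polynomial in $\mathbb Q[x,y]$ whose homogeneous part of highest degree has at least three pairwise nonproportional linear factors has only finitely many integer zeros.*

**Lemma 4.10.** *In all but finitely many rounds of the reference history, the best response is unique.*

*Proof.* By Lemma 4.9, a late tie requires $L(2)-L(\{2,j\})=c$. Losses are rational, so we may assume that $c$ is rational.

Eventually only $\{2\}$ and $\{2,j\}$ are played. Then $T^{n-1}(L(2)-L(\{2,j\})-c)$ is a fixed polynomial $P\in\mathbb Q[T,N]$. Its homogeneous part of highest degree is
$$T^m\bigl(m(T-N)^{m-1}-cT^{m-1}\bigr).$$

The number $q$ has degree at least three over $\mathbb Q$. Indeed, all conjugates of $1-q$ have modulus $1-q$. If the degree were at most two, $(1-q)^2$ would be a rational number in $(0,1)$. Its $(m-1)$st power $(c/m)^2$ would then have denominator at least $2^{m-1}$, which is false for large $m$.

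Suppose there are infinitely many ties. Some factor of $P$ that is irreducible over $\mathbb Q$ vanishes at infinitely many of them. It is absolutely irreducible, since otherwise its rational zeros would lie in the finite intersection of distinct conjugate curves. Since $N/T\to q$, its homogeneous part of highest degree vanishes at $(1,q)$. It therefore vanishes at $(1,q')$ for every conjugate $q'$ of $q$. This contradicts Siegel's theorem. ∎

**Theorem 4.11.** *For every $c\in(0,1)$ there is $n_0$ such that the following holds for all even $n=2m\ge n_0$. With positive probability, fictitious play with unit prior weights forms a circle only finitely often, and from some round on it uses just two networks:*

1. *two disjoint cycles of $m$ players, with limiting frequency $1-q=(c/m)^{1/(m-1)}$;*
2. *the same cycles with one additional visit from each player to the other cycle.*

*Neither network is a Nash equilibrium. Each player's long-run average payoff is then $n/2+O(\log n)$, compared with $n-1-c$ in a circle.*

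*Proof.* By Lemma 4.8, every finite initial segment of the reference history has positive probability. By Lemma 4.10, a sufficiently long segment forces all the rest. Lemma 4.9 gives the two networks and their frequencies.

In the first network a player gains by adding a visit to the other cycle. In the second she gains by dropping that visit. The average payoff tends to $(1-q)(m-1-c)+q(n-1-2c)=m+O(\log m)$. ∎

**Remark 4.12.** By (A3), the reference history plays the circle $\{1\}$ many times before abandoning it. So Theorem 5.2 of [6], which says that a circle once played is played forever, fails for large even $n$. The usual argument that strict equilibria are absorbing [4, Proposition 2.1] needs expected payoffs to be linear along the update of beliefs. In this game they are linear for three players. With more players and independent beliefs they need not be. None of our proofs uses that statement for $n>3$.

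## 5. Information transfer by approximate best responses

An $\varepsilon$-best response is a strategy whose expected payoff is within $\varepsilon$ of the maximum. Theorem 5.8 of [6] says that players who randomize over these do not converge to a pure star. They may nevertheless miss the circle, because one player can be left permanently outside a cycle formed by the others.

**Theorem 5.1.** *Let $0<\varepsilon<c<1$, and let $n$ be sufficiently large. Suppose the players have unit prior weights and choose independently and uniformly among their $\varepsilon$-best responses. With positive probability, they never form a circle.*

*Proof.* Single out a player $x$. Arrange the others in a cycle $\mathcal C$, and write $i^+$ for the successor of $i$. The *permitted* strategies are $\{i^+\}$ and $\{i^+,x\}$ for $i\in\mathcal C$, and all singletons for $x$. A history is *good* if only permitted strategies have been used and $x$ has visited each player at most $2T/n$ times. A permitted profile contains $\mathcal C$, so it is not a circle.

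We first show that after a good history each $i\in\mathcal C$ has a permitted $\varepsilon$-best response, and every singleton is one for $x$. The skeleton is covered by $K+2$ paths. By Lemma 2.1, a permitted singleton therefore has loss at most
$$\rho^{n-2}+C(1+n\eta)\kappa .$$
This is always $O(1)$. If $n\eta\ge\frac12\log n$, it is $o(1)$ as $n\to\infty$, and the claim follows.

Suppose $n\eta<\frac12\log n$. Consider player $i\in\mathcal C$, a set $S'\ni i^+$, and another player $j\in\mathcal C$. If $S'$ is trapped, it reaches $j$. If none of the $D=\lceil3\log_2n\rceil$ predecessors of $j$ is wild, then $j$ is reached or $a(j)>D$. So Lemma 2.1 gives
$$\mathbb E|R_j\setminus R_{S'}|\le C(n^{-2}+D\eta)=o(1).$$
Given a strategy $S$ that meets $\mathcal C$, take $S'=\{i^+\}\cup(S\cap\{x\})$. Passing from $S$ to $S'$ raises the loss by at most $|S\cap\mathcal C|\,o(1)$ and saves $c(|S\cap\mathcal C|-1)$. It therefore lowers the expected payoff by at most $o(1)$.

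The remaining strategy $\{x\}$ is not optimal. With probability at least $c_1n^{-1/2}$ nobody is wild. Given this, $x$ visits each player with probability at most $3/n$. So with conditional probability at least $1/2$, the first $\lfloor n/8\rfloor$ successors of $i$ are missed. Hence $L(x)\ge c_1\sqrt n$.

For player $x$, the same estimate shows that each additional visit is worth $o(1)$. Her singletons are tied, because visits to $x$ do not affect her payoff and the rest of the others' history is invariant under rotation of $\mathcal C$. This proves the claim.

Next fix $n$. We show that for large $T$, after a good history, only permitted strategies are $\varepsilon$-best responses. Conditioning on the absence of wild players changes expected payoffs by $O(n^2\eta)$. Under this conditioning, every other strategy can be improved by at least $c$:

- Player $x$ saves $c$ by dropping a second visit.
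- A player $i$ who visits $i^+$ saves $c$ by dropping another visit to $\mathcal C$.
- A player $i$ who visits $\mathcal C$ but not $i^+$ gains at least $1-3/n\ge c$ by replacing those visits with one to $i^+$.
- The strategy $\{x\}$ has loss of order $n$, while $\{i^+\}$ has loss at most 1.

Since $\varepsilon<c$, the assertion follows.

Choose a large $t_0$. With positive probability, during the first $t_0$ rounds everyone uses permitted strategies and $x$ visits the members of $\mathcal C$ in rotation. Afterwards, as long as the history is good, only permitted strategies are used, and the visits of $x$ are independent and uniform on $\mathcal C$. For each player, $2T/n$ minus the number of her visits from $x$ is then a random walk with drift $2/n-1/(n-1)>0$. Its starting value tends to infinity with $t_0$. So for large $t_0$, with positive probability all these walks stay nonnegative, and the history is good forever. ∎

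## 6. Discussion

Inductive learning from uniform priors does not guarantee efficient information transfer. In Theorem 4.11 each player learns the frequencies of the others' actions correctly. She takes those actions to be independent, and so expects that someone in her cycle will nearly always supply a link to the other cycle. In fact everyone supplies a link in the same rare rounds.

Our results refute almost sure convergence. They do not show that failure is likely. The events constructed in Sections 4 and 5 prescribe many tie-breaking choices, so they are compatible with simulations that usually find the circle. The size of the failure probability remains open. For exact best responses, so does the question of almost sure convergence for odd $n\ge5$ and for small even $n\ge4$.
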